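# Min-sum bin packing of hypercubes: a $(9/4+\delta)$-approximation in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hypercube Min-Sum Bin Packing Problem (HMSBPP), $n$ axis-parallel hypercubes of dimension $d$ are packed into numbered unit bins, and each item pays the number of its bin. For squares, Saraiva and Schouery gave an $O(n\log n)$ algorithm with ratio about $2.3178+\delta$. We ask whether guarantees of this kind must deteriorate as the dimension grows, and show that they need not. For every fixed $\delta>0$, we give a $(9/4+\delta)$-approximation that runs in time $O(n\log n+nd)$, with $d$ part of the input. Its ratio is at most $7/4+\delta$ for squares and $2+\delta$ for cubes. In dimension one, our analysis bounds the asymptotic ratio of Next Fit Increasing by $3/2$. We also identify the sizes responsible for the loss. If $0<\varepsilon\le1/4$ and no side lies between $\varepsilon/d$ and $4\ln(1/\varepsilon)/d$, the ratio is at most $1+8\varepsilon+\delta$. In contrast, for large $d$, sides between $1/d$ and $2/d$ can force every smallest-first packing to cost more than $1.73$ times the optimum.

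## 1 Introduction

In min-sum bin packing, bins are served one after another, and the aim is to minimize the total waiting time of the items. Epstein, Johnson and Levin (2018) studied simple heuristics for one-dimensional items and obtained asymptotic ratios near $1.6$. Saraiva and Schouery (2023) introduced the version with square items, for which their fast algorithm has ratio $\sqrt{205}-12+\delta\approx2.3178+\delta$.

What happens to these guarantees as the dimension keeps growing? There are reasons to expect them to get worse. The analysis for squares uses the fact that items of side at most $1/3$ can fill $9/16$ of each bin. In dimension $d$, identical items of side slightly above $1/4$ fill only about $(3/4)^d$ of a bin. Moreover, for the classic objective of minimizing the number of bins, packing each size class separately can lose a factor of order $d/\log d$ (Kohayakawa, Miyazawa and Wakabayashi, 2017).

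We show that the min-sum objective behaves differently. Packing from the smallest item to the largest achieves, in all dimensions at once, a better ratio than the one quoted above for the plane. The proof compares the two costs over *pairs* of bins of an optimal solution. A counting bound handles pairs with similar numbers of items, and a volume bound handles the other pairs.

Section 2 reviews related results. Section 3 sets up the notation and proves a lower bound of $1.73$ for smallest-first packings in high dimension. Section 4 contains the main result, a $(9/4+\delta)$-approximation, with better ratios for $d\le3$. Section 5 shows that the same algorithm is nearly optimal when no side is of order $1/d$. Section 6 lists open questions.

## 2 Previous work

In dimension one, Epstein, Johnson and Levin (2018) prove that Next Fit Increasing (NFI) has absolute ratio at most $2$ and asymptotic ratio at most $1.6188$. They also give a more elaborate heuristic with asymptotic ratio at most $1.5604$, and a PTAS. For weighted items, Epstein and Levin (2008) give a PTAS, and Sagnol (2023) sharpens the analysis of two simple algorithms.

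For squares, Saraiva and Schouery (2023) give the algorithm mentioned above and a PTAS. We borrow three ideas from them: levels filled in increasing order of size, superadditivity of the optimum, and enumeration for short lists. The schemes for $d=1$ and $d=2$ reach better ratios than ours, at a much higher running time. We know of no published work on the problem for $d\ge3$.

For general min-sum covering problems, repeatedly choosing an $\alpha$-approximately largest feasible set gives a $4\alpha$-approximation (Bar-Noy et al., 1998; Feige, Lovász and Tetali, 2004; Happach, Hellerstein and Lidbetter, 2020). This already implies a ratio of $8$ for HMSBPP. Indeed, suppose that a bin receives the $m$ smallest items, with $m$ as large as a single uniform grid allows. By Observation 1 below, no bin holds more than $m$ of the other items, so $\alpha=2$. The constant $4$ is optimal for general min-sum set cover unless P = NP, so going below it requires the structure of the problem.

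Our size classes and weights are the harmonic ones of Lee and Lee (1985), extended to hypercubes by Epstein and van Stee (2005). The latter authors, and Kohayakawa, Miyazawa and Wakabayashi (2017), show that the optimal asymptotic ratio for online bounded-space hypercube packing is $\Theta(d/\log d)$. Their lower bounds place each class in the gaps left by larger classes. The bins in our Theorem 1 are built on that idea.

## 3 Definitions and preliminaries

An instance of HMSBPP consists of a dimension $d\ge1$ and a list $I$ of $n$ hypercubes with sides, or *sizes*, $0<s_1\le\dots\le s_n\le1$. A set of items is *feasible* if it can be placed in $[0,1]^d$ with sides parallel to the axes and disjoint interiors. A packing is a partition of $I$ into feasible sets $B_1,B_2,\dots$, and its cost is $\sum_t t|B_t|$. The minimum cost is $\mathrm{OPT}(I)$. A packing is *sorted* if the bin index is non-decreasing along the list. Running times count arithmetic operations.

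Item $i$ has *class* $k_i=\lfloor1/s_i\rfloor$, so larger items have lower classes. We write
$$c_k=k^d,\qquad \rho_k=c_k/c_{k+1}.$$
Note that $\rho_k$ increases with $k$. The *grid of class $k$* divides a bin into $c_k$ cells of side $1/k$. The *weight* of item $i$ is $w_i=1/c_{k_i}$. We write $w(X)$ for the total weight of a set $X$, and $W_i=w_1+\dots+w_i$. Finally, $X(k)$ is the number of items of $X$ with class at most $k$.

**Observation 1.** If $X$ is feasible, then $X(k)\le c_k$ for every $k$, and $\sum_{i\in X}1/c_{k_i+1}\le1$.

*Proof.* An item of class at most $k$ has size greater than $1/(k+1)$. Its interior therefore contains a point of $\{\frac1{k+1},\dots,\frac k{k+1}\}^d$. The second inequality holds because item $i$ has volume greater than $1/c_{k_i+1}$. ∎

**Observation 2** (Saraiva and Schouery, 2023). For disjoint sets $X$ and $Y$, $\mathrm{OPT}(X\cup Y)\ge\mathrm{OPT}(X)+\mathrm{OPT}(Y)$.

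This holds in any dimension, since a packing of the union restricts to packings of both parts.

For two sets of items, define
$$\langle X,Y\rangle=\sum_{i\in X}\sum_{j\in Y}\min(w_i,w_j)=\sum_{k\ge1}\frac{1-\rho_k}{c_k}\,X(k)\,Y(k).\tag{1}$$
The two expressions agree because $(1-\rho_k)/c_k=1/c_k-1/c_{k+1}$. This is the usual quadratic form of shortest-first scheduling (Smith, 1956), and it satisfies
$$\langle I,I\rangle=\sum_i(2W_i-w_i).\tag{2}$$
Similarly, for a packing of cost $V$,
$$\sum_{t,u}\min(|B_t|,|B_u|)\le\sum_t(2t-1)|B_t|=2V-n,\tag{3}$$
with equality when $|B_1|\ge|B_2|\ge\cdots$.

We first show that sorted packings lose a constant factor in high dimension, however well each bin is arranged.

**Theorem 1.** Let $R<361/208\approx1.7356$. For every sufficiently large $d$, there are arbitrarily large instances, with all sizes between $1/d$ and $2/d$, on which every sorted packing costs more than $R\cdot\mathrm{OPT}(I)$.

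*Proof.* Fix an integer $L\ge3$ and let $k=\lfloor d/\ln4\rfloor$. For fixed $i$, we have $c_{k+i}/c_k\to4^i$ as $d\to\infty$. We use the classes $k,\dots,k+L+1$. Items of class $j$ have size $z_j=1/(j+1)+\zeta$, where $\zeta>0$ is sufficiently small.

For $k\le j<k+L$, take three families of subintervals of $[0,1]$, each with disjoint interiors:

- $\mathcal A$ has $j$ intervals of length $z_j$, pushed to the left.
- $\mathcal B$ has $j+1$ intervals of length $z_{j+1}$, pushed to the right.
- $\mathcal C$ has $j+2$ intervals of length $z_{j+2}$, the first starting at $0$ and the last ending at $1$.

The last intervals of $\mathcal B$ and $\mathcal C$ avoid all of $\mathcal A$, and the first interval of $\mathcal C$ avoids all of $\mathcal B$. Hence the following products of $d$ intervals form a feasible set $P_j$:

- all products of intervals of $\mathcal A$;
- the products of intervals of $\mathcal B$ that use its last interval;
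- the products of intervals of $\mathcal C$ that use both its first and its last interval.

Their numbers are $c_j$, $c_{j+1}-c_j$ and $c_{j+2}-2c_{j+1}+c_j$. As $d\to\infty$, these are asymptotic to $c_j$, $3c_j$ and $9c_j$.

Let $N$ be a multiple of $2^L$, and let $I$ consist of $N2^{-i}$ copies of $P_{k+i}$ for each $0\le i<L$. Put $G_L=\sum_{0\le i,l<L}2^{-|i-l|}=3L-O(1)$. Give each copy its own bin, and order the bins by non-increasing cardinality. By (3),
$$2\,\mathrm{OPT}(I)\le n+(13+o(1))\,N^2c_kG_L.$$
For $2\le i<L$, class $k+i$ has $(1+\frac32+\frac94+o(1))N2^ic_k$ items. Therefore
$$\langle I,I\rangle\ge\left(\tfrac{361}{16}-o(1)\right)N^2c_kG_{L-2}.$$
The $o(1)$ terms do not depend on $N$.

In a sorted packing, at most $L+1$ bins contain more than one class. By Observation 1, each class contributes weight at most $1$ to a bin. So the first $t$ bins weigh at most $t+(L+1)^2$, and item $i$ costs at least $W_i-(L+1)^2$. By (2), the total cost is at least $\frac12\langle I,I\rangle-(L+1)^2n$.

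For fixed $L$ and $d$, the number $n$ is linear in $N$. The theorem follows by taking $L$, then $d$, then $N$ large. ∎

## 4 A $(9/4+\delta)$-approximation

The ratios we prove are
$$R_1=\tfrac32,\qquad R_2=\tfrac74,\qquad R_3=2,\qquad R_d=\tfrac94\quad(d\ge4).$$
Instances with fewer than $n_0(\delta)$ items are solved exactly, where $n_0(\delta)$ does not depend on $d$. For the other instances, let $\kappa=\lfloor n^{1/d}\rfloor$. We use one of two procedures.

*Level packing*, used if $\kappa^2\ge\log_2n$. We regard the last coordinate as height. A *level* is a run of consecutive items. If its last item has class $k$, the level has height $1/k$ and holds at most $k^{d-1}$ items, one per cell in a layer of the grid of class $k$.

The items are processed from smallest to largest. An item of class $k$ joins the current level if that level has fewer than $k^{d-1}$ items and would still fit in its bin with height $1/k$. Otherwise, the item starts a new level. This level goes on top of the current one if there is room, and in a new bin if not.

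*Grid packing*, used if $\kappa^2<\log_2n$. Let $q=\lceil\log_{\kappa+1}n\rceil$. Since $(\kappa+1)^d>n$, we have $q\le d$. The box $[0,1]^q\times[0,1/\kappa]^{d-q}$ consists of $\kappa^q$ cells of the grid of class $\kappa$, and it has room for $(\kappa+1)^q\ge n$ items of class greater than $\kappa$.

We put all such items in this box of the first bin. Items of class $\kappa$ fill the other cells of that bin and then further bins with the same grid. Each class $k=\kappa-1,\dots,1$ is then packed in its own bins, $c_k$ items per bin.

Both procedures return sorted packings in which every bin weighs at most $1$. In the first, the weight of a level is at most its height. In the second, the contents of the box weigh at most $(\kappa+1)^{q-d}\le\kappa^q/c_\kappa$.

### 4.1 Bounds

In this subsection we prove the lower bound $\mathrm{OPT}(I)\ge\frac n2+\frac{\langle I,I\rangle}{2R_d}$.

Consider an imaginary list whose $h$-th item has class $l$ and weight $v_h=1/c_l$ whenever $c_{l-1}<h\le c_l$. Let $E_m$ be its first $m$ items, and let $F_k=E_{c_k}$. Then $E_m(j)=\min(m,c_j)$. By Observation 1 and (1), replacing a feasible set of $m$ items with $E_m$ cannot decrease $\langle\cdot,\cdot\rangle$.

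For $m\ge1$, let $\theta_k(m)$ be the function that equals $1$ at $c_k$, equals $0$ at every other $c_l$, and is affine between consecutive values $c_l$. Then
$$E_m(j)=\sum_k\theta_k(m)F_k(j).\tag{4}$$
We also define
$$\sigma_k(m)=\sum_{c_{k+1}<h\le m}v_h,\qquad \pi_k=2-\rho_k+\frac1{c_k}\sum_{j=1}^{k-1}c_j(1-\rho_j).$$
The first lemma uses only counting.

**Lemma 1.** For all $k\ge 1$ we have $\pi_k\le2$, and every feasible set $Y$ of $m\ge1$ items satisfies
$$\langle F_k,Y\rangle\le c_k\big(\pi_k-(1-\rho_k)\theta_k(m)+\sigma_k(m)\big).$$

*Proof.* Since $c_j(1-\rho_j)\le c_j-c_{j-1}$, the sum in $\pi_k$ is at most $c_{k-1}\le\rho_kc_k$. Thus $\pi_k\le2$.

It suffices to prove the second claim with $E_m$ in place of $Y$. By (1),
$$\langle F_k,F_k\rangle=c_k+\sum_{j<k}c_j(1-\rho_j)=c_k\big(\pi_k-(1-\rho_k)\big).$$
Each item $h>c_k$ of $E_m$ adds $c_kv_h$ to this value, and the items with $c_k<h\le c_{k+1}$ together add $c_k(1-\rho_k)$. So the claim holds with equality at $m=c_l$ for every $l\ge k$. At $m=c_l$ with $l<k$, it holds because $\langle F_k,F_l\rangle\le\langle F_k,F_{k+1}\rangle=\pi_kc_k$. Both sides are affine in $m$ between consecutive values $c_l$. ∎

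The term $\sigma_k(m)$ is unbounded as $m$ grows. The second lemma uses volume to give a bound independent of $m$. Define
$$\mu_k=1+\frac1k\quad(d=1),\qquad \mu_k=1+\frac{1-\rho_k}{\rho_{k+1}}\quad(d\ge2),$$
except that $\mu_1=5/2$ when $d=2$. In every dimension, $\mu_k$ decreases with $k$.

**Lemma 2.** Every feasible set $Y$ satisfies $\langle F_k,Y\rangle\le\mu_kc_k$.

*Proof.* Let $p_j$ be the contribution of one item of class $j$ to $\langle F_k,Y\rangle$. By (1), $p_j=c_k/c_j$ for $j\ge k$, and $p_j-p_{j+1}=1-\rho_j$ for $j<k$.

If $d=1$, then $p_j=k/j$ for $j\ge k$, and $p_j\le1+\frac{k-j}{j+1}$ for $j<k$. In both cases $p_j\le\frac{k+1}{j+1}$, and Observation 1 gives the claim.

Now let $d\ge2$ and $\lambda=c_k/\rho_{k+1}=\big(k(k+2)/(k+1)\big)^d$. For $j>k$,
$$p_j=\frac{c_k}{\rho_jc_{j+1}}\le\frac\lambda{c_{j+1}}.$$
Consider $j<k$. The formula for $\lambda$ is increasing in $k$, so $\lambda\ge c_{j+1}/\rho_{j+2}$. Also, $\rho_{j+2}\le\big(\frac{j+2}{j+3}\big)^2\le\frac{j+1}{j+2}$. Finally, $(j+1)(1-\rho_j)=\sum_{a=0}^{d-1}\big(\frac j{j+1}\big)^a$ increases with $j$. These three facts give
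$$\frac\lambda{c_{j+1}}-\frac\lambda{c_{j+2}}\ge\frac{1-\rho_{j+1}}{\rho_{j+2}}\ge\frac{j+2}{j+1}(1-\rho_{j+1})\ge1-\rho_j=p_j-p_{j+1}.$$
Consequently, for all $j\le k$,
$$p_j-\frac\lambda{c_{j+1}}\le p_k-\frac\lambda{c_{k+1}}=1-\frac{\rho_k}{\rho_{k+1}}.$$
The right side is positive. Summing over $Y$ and using both parts of Observation 1, we get
$$\langle F_k,Y\rangle\le\lambda+c_k\left(1-\frac{\rho_k}{\rho_{k+1}}\right)=c_k\left(1+\frac{1-\rho_k}{\rho_{k+1}}\right).$$

It remains to treat $d=2$ and $k=1$, where $\langle F_1,Y\rangle=w(Y)$. The weight of an item minus $25/16$ times its area is at most $\frac{39}{64}$, $\frac{11}{144}$ and $\frac{31}{2304}$ for classes $1$, $2$ and $3$, respectively. It is at most $0$ for the other classes. Since $Y(1)\le1$, $Y(2)\le4$ and $Y(3)\le9$,
$$w(Y)\le\tfrac{25}{16}+\tfrac{39}{64}+3\cdot\tfrac{11}{144}+5\cdot\tfrac{31}{2304}<\tfrac52.\qquad∎$$

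Lemma 2 alone is too weak, since $\mu_1$ is exponential in $d$. We combine the two lemmas by using the negative term of Lemma 1 to complete a square.

**Lemma 3.** For each $k$, choose $r_k\ge\min(\pi_k,\mu_k)$, and let $g_k=c_k\max(\mu_k-r_k,0)/(1-\rho_k)$. Suppose that
$$r_lc_l+\sum_kg_k\sigma_k(c_l)\le Rc_l\qquad\text{for all }l\ge1.\tag{5}$$
Then $\langle I,I\rangle\le R\,(2\,\mathrm{OPT}(I)-n)$ for every instance $I$.

*Proof.* Let $K=\{k:r_k<\mu_k\}$. For $k\in K$, we have $r_k\ge\pi_k$, and we put $\tau_k(m)=\min(\sigma_k(m),\mu_k-r_k)$.

Let $Y$ be a feasible set of $m'\ge1$ items. For $k\notin K$, Lemma 2 gives $\langle F_k,Y\rangle\le r_kc_k$. For $k\in K$, we claim that
$$\langle F_k,Y\rangle\le c_k\big(r_k-(1-\rho_k)\theta_k(m')+\tau_k(m')\big).$$
If $\tau_k(m')=\sigma_k(m')$, this follows from Lemma 1. Otherwise $m'>c_{k+1}$, so $\theta_k(m')=0$, and the claim is Lemma 2.

Let $X$ be a feasible set of $m$ items, with $1\le m\le m'$. By (4), $\langle X,Y\rangle\le\sum_k\theta_k(m)\langle F_k,Y\rangle$. Adding non-negative terms to make the second sum symmetric, we obtain
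$$\langle X,Y\rangle\le\sum_kr_kc_k\theta_k(m)+\sum_{k\in K}c_k\Big[\theta_k(m)\tau_k(m')+\theta_k(m')\tau_k(m)-(1-\rho_k)\theta_k(m)\theta_k(m')\Big].$$

We sum this over all ordered pairs $(t,u)$ of bins of an optimal packing, including $t=u$. The left sides add up to $\langle I,I\rangle$. Write
$$m_{tu}=\min(|B_t|,|B_u|),\qquad T_k=\sum_t\theta_k(|B_t|),\qquad S_k=\sum_t\tau_k(|B_t|).$$
For each $k\in K$, the brackets add up to
$$2T_kS_k-(1-\rho_k)T_k^2\le\frac{S_k^2}{1-\rho_k}\le\frac{\mu_k-r_k}{1-\rho_k}\sum_{t,u}\sigma_k(m_{tu}).$$
In the last step, we expand $S_k^2$ and bound the factor of the smaller bin by $\sigma_k$ and the other factor by $\mu_k-r_k$. Therefore
$$\langle I,I\rangle\le\sum_{t,u}\Phi(m_{tu}),\qquad\text{where}\quad\Phi(m)=\sum_k\big(r_kc_k\theta_k(m)+g_k\sigma_k(m)\big).$$
The function $\Phi$ is affine between consecutive values $c_l$, so (5) gives $\Phi(m)\le Rm$ for all $m$. Inequality (3) finishes the proof. ∎

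**Lemma 4.** In every dimension $d$, $\langle I,I\rangle\le R_d\,(2\,\mathrm{OPT}(I)-n)$.

*Proof.* We verify (5) in each case.

*Case $d\ge4$.* Take $r_k=2$ for all $k$, which Lemma 1 allows. Write $x=\rho_k$ and $y=\rho_{k+1}$, so that $x<y$ and $\mu_k-2=(1-x-y)/y$. Since $4ab\le(a+b)^2$,
$$4x(1-x-y)\le(1-y)^2\le(1-x)(1-y).$$
It follows that
$$g_k\le\frac{c_k(1-y)}{4xy}=\frac{c_{k+2}-c_{k+1}}4.$$
If $c_{j-1}<h\le c_j$, the term $v_h=1/c_j$ occurs in $\sigma_k$ only for $k\le j-2$. The corresponding coefficients $g_k$ sum to at most $c_j/4$. So each $h\le c_l$ contributes at most $1/4$ to $\sum_kg_k\sigma_k(c_l)$, and (5) holds with $R=9/4$.

*Case $d=1$.* Take $r_1=\pi_1=3/2$, and $r_k=\mu_k$ for $k\ge2$. Then $g_1=1$ and the other $g_k$ vanish. Condition (5) is immediate for $l=1$. For $l\ge2$, its left side is at most $l+1+(l-2)/3\le3l/2$.

*Case $d=2$.* Here $\pi_1=7/4$ and $\pi_2=251/144<7/4$. The values $\mu_2,\mu_3,\mu_4$ are less than $2$, $1.684$ and $1.52$. Take $r_1=r_2=7/4$, and $r_k=\mu_k$ for $k\ge3$. Then $g_1=1$, $g_2<9/5$, and the other $g_k$ vanish.

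Condition (5) is immediate for $l\le2$. For $l=3$, its left side is at most $9\cdot1.684+5/9<63/4$. For $l\ge4$, it is at most
$$1.52\,c_l+\frac59+\frac{14}5\cdot\frac{c_l-9}{16}<\frac74c_l.$$

*Case $d=3$.* Here $\pi_1=15/8$ and $\pi_2,\pi_3<1.82$. The values $\mu_1,\dots,\mu_5$ are less than $3.96$, $2.67$, $2.13$, $1.85$ and $1.67$. Take $r_1=r_2=r_3=15/8$, and $r_k=\mu_k$ for $k\ge4$. Then $g_1<2.4$, $g_2<9.1$, $g_3<12$, and the other $g_k$ vanish.

Condition (5) is immediate for $l\le2$. For $l=3$, its left side is at most $\frac{15}8\cdot27+2.4\cdot\frac{19}{27}<54$. For $l=4$, the sum over $k$ is at most $2.4\cdot\frac{19}{27}+11.5\cdot\frac{37}{64}<8.4$, and $1.85\cdot64+8.4<128$. For $l\ge5$, the left side is at most
$$1.67\,c_l+8.4+23.5\cdot\frac{c_l-64}{125}<2c_l.\qquad∎$$

### 4.2 Analysis of the algorithm

We compare the algorithm with an ideal sorted packing in which items may be split and every bin but the last weighs exactly $1$. Let $f(x)=1/w_i$ for $W_{i-1}\le x<W_i$, and $f(x)=0$ for $x\ge W_n$. The function $f$ is non-increasing. Put $U(x)=\int_x^\infty f$, so that $U(W_i)=n-i$. The cost of the ideal packing is
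$$H(I)=\int_0^\infty\lceil x\rceil f(x)\,dx=\sum_{t\ge0}U(t).$$
We have $\int f=n$ and, by (2), $\int xf(x)\,dx=\frac12\langle I,I\rangle$.

**Lemma 5.** $H(I)\le R_d\,\mathrm{OPT}(I)+\frac12$.

*Proof.* Let $I_0$ be the longest prefix of $I$ with weight at most $1/4$. Put $z=w(I_0)$ and $J=I\setminus I_0$. If $J$ is empty, then $H(I)=n$ and we are done. Otherwise, the first $|I_0|+1$ items weigh more than $1/4$ in total and at most $1/f(z)$ each. Hence $f(z)<4(|I_0|+1)$.

The integral of $\lceil x\rceil-x-\frac12$ over any interval is at most $1/8$. On $[z,\infty)$, the function $f$ is a non-negative combination of indicators of intervals, with coefficients summing to $f(z)$. Thus
$$H(I)\le|I_0|+\int_z^\infty\left(x+\tfrac12\right)f(x)\,dx+\frac{f(z)}8\le\frac32|I_0|+\frac12\langle J,J\rangle+\frac34|J|+\frac12.$$
By Lemma 4 applied to $J$, and since $R_d\ge3/2$, this is at most $R_d(|I_0|+\mathrm{OPT}(J))+\frac12$. Now apply Observation 2. ∎

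Let $A(I)$ be the cost of the level packing or grid packing, whichever is selected.

**Lemma 6.** There is a sequence $\eta_n\to0$, independent of $d$, such that $A(I)\le H(I)+\eta_nA(I)$.

*Proof.* Write $A=A(I)$, and note that $A\ge n$. Throughout, $t$ ranges over the bins other than the last. Let $Z_t=t-w(B_1\cup\dots\cup B_t)\ge0$, and let $b_t$ be the class of the first item after bin $t$. Exactly $U(t-Z_t)$ items come after bin $t$, and $f\le c_{b_t}$ on $[t-Z_t,\infty)$. Therefore
$$A\le H(I)+\sum_tZ_tc_{b_t}.\tag{6}$$
We will also use that, for every $D>0$,
$$\sum_u\min(D,|B_u|)\le2\sqrt{DA},\tag{7}$$
where $u$ ranges over all bins. Indeed, the bins with $u\le\sqrt{A/D}$ contribute at most $\sqrt{DA}$, and the other bins contain at most $\sqrt{DA}$ items.

*Level packing.* Call a level *full* if it is followed by an item of some class $\beta$ and has at least $\beta^{d-1}$ items. Any other level that is followed by an item was closed for lack of height. It is then the top level of its bin, and its floor lies above $1-1/\beta$.

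It follows that the full levels of bin $t$ have total height greater than $1-1/b_t$. Each has height at most $1/b_t$, so there are at least $b_t$ of them. Hence $|B_t|\ge c_{b_t}$.

The *loss* of a full level is its height minus its weight. If its first item has class $\alpha$ and the item following it has class $\beta$, its loss is at most
$$\frac1\beta-\frac{\beta^{d-1}}{c_\alpha}=\frac1\beta\left(1-\frac{c_\beta}{c_\alpha}\right)\le\frac1\beta\min\left(1,\ln\frac{c_\alpha}{c_\beta}\right).\tag{8}$$
Moreover, $1-w(B_t)$ is at most $1/b_t$ plus the losses in bin $t$. We split the sum in (6) into two parts.

First consider $t$ with $b=b_t\ge\sqrt\kappa$, and put $M=b\,c_b\,e^t$. Every full level in the first $t$ bins has $\beta\ge b$. A level with $c_\beta>M$ loses at most $\beta^{d-1}/M$, so these levels together lose at most $n/M$. Among the remaining levels, the first loses at most $1/b$, and all later ones have $c_\alpha\le M$. Classes do not increase along the list, so by (8) the later ones together lose at most $\ln(M/c_b)/b$. Thus
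$$Z_tc_b\le c_b\,\frac{2t+1+\ln b}b+\frac{ne^{-t}}b\le t|B_t|\,\frac{3+\ln b}b+\frac{ne^{-t}}b.$$
These terms sum to at most $A(4+\ln\kappa)/\sqrt\kappa$.

Now consider $t$ with $b_t<\sqrt\kappa$, so that $c_{b_t}\le\min(\sqrt n,|B_t|)$. A bin $u\le t$ whose first item has class $b_u$ weighs exactly $1$. For the other bins $u\le t$, the values $b_u$ are distinct and at most $n$. Likewise, a full level has positive loss only if $d\ge2$ and $\alpha>\beta$. The values $\beta$ of such levels are distinct and at most $n$. Hence $Z_t\le2(1+\ln n)$. By (7), these terms sum to at most $4(1+\ln n)n^{-1/4}A$.

Since $\kappa^2\ge\log_2n$, both parts are $o(A)$ as $n\to\infty$, uniformly in $d$.

*Grid packing.* Let $D=\max(\kappa^q,c_{\kappa-1})$. If $b_t=\kappa$, then all cells of the first $t$ bins outside the box are occupied, so $Z_tc_\kappa\le\kappa^q$. In general $Z_t\le\kappa+1$, because only the first bin and the last bin of each class $k\le\kappa$ can weigh less than $1$. For every $t$, therefore,
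$$Z_tc_{b_t}\le(\kappa+1)\min(D,c_{b_t}).$$
We have $c_{b_t}=|B_{t+1}|$ for all but at most $\kappa$ values of $t$. By (7),
$$\sum_tZ_tc_{b_t}\le(\kappa+1)\left(\kappa D+2\sqrt{DA}\right)\le(\kappa+1)\left(\frac{\kappa D}n+2\sqrt{\frac Dn}\right)A.$$
From $(\kappa+1)^q\le(\kappa+1)n$, $\kappa^d\le n$ and $q\le d$, we obtain
$$\frac Dn\le(\kappa+1)\,e^{-q/(\kappa+1)}.$$
Since $q\ge\ln n/\ln(\kappa+1)$ and $\kappa^2<\log_2n$, we have $q/(\kappa+1)\ge(\ln n)^{1/3}$ for large $n$. The sum in (6) is again $o(A)$, uniformly in $d$. ∎

Choose $n_0(\delta)$ so that, for all $n\ge n_0(\delta)$, we have $\eta_n<1$ and
$$\frac{R+1/(2n)}{1-\eta_n}\le R+\delta\qquad\text{for all }R\in[1,3].\tag{9}$$

**Theorem 2.** For every fixed $\delta>0$, the algorithm is an $(R_d+\delta)$-approximation for HMSBPP. In particular, it is a $(9/4+\delta)$-approximation in every dimension. It runs in time $O(n\log n+nd)$, where the hidden constant depends only on $\delta$.

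*Proof.* For $n\ge n_0(\delta)$, the ratio follows from Lemmas 5 and 6, inequality (9), and $\mathrm{OPT}(I)\ge n$. After sorting, both procedures spend $O(d)$ operations per item.

For $n<n_0(\delta)$, we enumerate the ordered partitions of $I$ and test each part for feasibility. Two items have disjoint interiors exactly when one precedes the other along some axis. So we try every choice of an axis and an order for each pair. A choice is realizable exactly when, on each axis, the resulting digraph is acyclic and every directed path has total size at most $1$. By symmetry, only the first $\min(d,n^2)$ axes need to be tried. The search therefore takes time bounded in terms of $\delta$ alone. ∎

**Corollary 1.** For one-dimensional min-sum bin packing, NFI has asymptotic approximation ratio at most $3/2$.

*Proof.* By induction on $t$, the first $t$ bins of NFI hold at least as many items as those of any sorted packing. So NFI costs at most $A(I)$, and Lemmas 5 and 6 apply. Since $\mathrm{OPT}(I)\le n^2$, we have $n\to\infty$ whenever $\mathrm{OPT}(I)\to\infty$. ∎

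The complete algorithm is summarized below.

> **Algorithm 1.** Input: dimension $d$, list $I$ of $n$ hypercubes, $\delta>0$.
>
> Step 1. If $n<n_0(\delta)$, return an optimal packing found by enumeration.
>
> Step 2. Sort the items by non-decreasing size, and set $\kappa=\lfloor n^{1/d}\rfloor$.
>
> Step 3. If $\kappa^2\ge\log_2n$, return the level packing. Otherwise, return the grid packing.

The constant $n_0(\delta)$ is large. Without Step 1, the algorithm has no parameter, and its asymptotic ratio is at most $R_d$, uniformly in $d$.

## 5 Instances without medium items

The instances of Theorem 1 have sizes of order $1/d$. We now show that such sizes are necessary for the algorithm to lose a constant factor. Fix $0<\varepsilon\le1/4$. An item is *small* if its size is at most $\varepsilon/d$, *large* if its size is at least $4\ln(1/\varepsilon)/d$, and *medium* otherwise.

### 5.1 Small items

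For small items, weight is nearly equal to volume.

**Lemma 7.** If all items of $I$ are small, then $H(I)\le(1+2\varepsilon)\,\mathrm{OPT}(I)$.

*Proof.* An item of size $s\le\varepsilon/d$ has class greater than $(1-s)/s$. Its weight is thus at most $s^d/(1-s)^d\le s^d/(1-\varepsilon)$. So the first $t$ bins of any packing weigh at most $t/(1-\varepsilon)$, and they leave out at least $U(t/(1-\varepsilon))$ items. Since $f$ is non-increasing, $\sum_{t\ge1}tf(t)\le H(I)$. Therefore
$$\mathrm{OPT}(I)\ge\sum_{t\ge0}\left(U(t)-\frac\varepsilon{1-\varepsilon}\,tf(t)\right)\ge\frac{1-2\varepsilon}{1-\varepsilon}H(I)\ge\frac{H(I)}{1+2\varepsilon}.\qquad∎$$

### 5.2 Large items

Different classes of large items have very different weights, so they barely delay one another.

**Theorem 3.** Let $0<\varepsilon\le1/4$. In every dimension, Algorithm 1 has ratio at most $1+8\varepsilon+\delta$ on instances with no medium items.

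*Proof.* Let $J_0$ be the set of small items, omitted if empty. Let $J_1,J_2,\dots$ be the non-empty classes of large items, in list order. Write $H_a=H(J_a)$, and let $u_a$ be the largest weight in $J_a$.

A large item has class $k\le d/(4\ln(1/\varepsilon))$, so $\rho_k\le e^{-d/(2k)}\le\varepsilon^2$. Small items have class greater than $d$. Hence $u_a/u_b\le\varepsilon^{2(b-a)}$ for $a<b$.

For $b\ge1$, the items of $J_b$ occupy an interval of length $\ell=w(J_b)$ in the ideal packing, starting at $z=\sum_{a<b}w(J_a)$. Their cost exceeds $H_b$ by
$$\frac1{u_b}\int_0^z\big(\lceil x+\ell\rceil-\lceil x\rceil\big)\,dx\le z\left(|J_b|+\frac1{u_b}\right).$$
From the definitions,
$$w(J_a)^2\le u_a\langle J_a,J_a\rangle\le2u_aH_a,\qquad u_b|J_b|^2=\langle J_b,J_b\rangle\le2H_b,\qquad w(J_a)\le u_aH_a.$$
So, for $a<b$,
$$w(J_a)\left(|J_b|+\frac1{u_b}\right)\le\varepsilon^{b-a}\left(2\sqrt{H_aH_b}+H_a\right)\le\varepsilon^{b-a}(2H_a+H_b).$$
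Summing over all such pairs gives
$$H(I)\le\left(1+\frac{3\varepsilon}{1-\varepsilon}\right)\sum_aH_a\le(1+4\varepsilon)\sum_aH_a.$$
By Observation 1, $H_b=\mathrm{OPT}(J_b)$ for $b\ge1$. Lemma 7 and Observation 2 then yield
$$H(I)\le(1+4\varepsilon)(1+2\varepsilon)\,\mathrm{OPT}(I)\le(1+8\varepsilon)\,\mathrm{OPT}(I).$$
The theorem follows from Lemma 6 and (9). ∎

## 6 Conclusion

Packing hypercubes from smallest to largest, with short lists solved exactly, gives a $(9/4+\delta)$-approximation for the min-sum objective in every dimension. In high dimension, the loss comes from sizes of order $1/d$.

We have not shown that the constants $R_d$ are tight. For large $d$, the asymptotic worst-case ratio of the best sorted packing lies between $1.73$ and $2.25$, and its exact value is open. It is also open whether HMSBPP has a PTAS when $d$ is part of the input. By Theorem 1, such a scheme could not always pack in order of size.
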